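\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}

\begin{document}

\title[Minimax regret with few linear parameters]{The minimax regret of continuum armed bandits of few linear parameters in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic bandit problem on a Euclidean ball in $\R^d$ with mean reward $g(Ax)$, where both the $k\times d$ matrix $A$ and the $C^2$ function $g$ are unknown. As in the work of Tyagi, Stich and G\"artner, the second moment matrix of the gradient has $k$ eigenvalues of size at least $\alpha$. For fixed $k\ge3$ they obtained regret $\tO(n^{\frac{k+1}{k+2}}+d^2\alpha^{-6}n^{\frac4{k+2}})$ after $n$ rounds. We show that for fixed $k\ge2$, large $d$ and $\alpha\ge e^{-d/10}$, the minimax regret is
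\[
\min\Big\{n,\ n^{\frac{k+2}{k+4}}+(d^2/\alpha)^{2/3}n^{1/3}+d/\alpha^2\Big\},
\]
up to constants in the first term of the sum and powers of $\log n$ in the other two. For $k=1$ the middle term becomes $d\sqrt n+d^2/\alpha$. The algorithm needs to know neither $\alpha$ nor $n$.
\end{abstract}

\maketitle

\section{Introduction}

A continuum armed bandit is a game of $n$ rounds. In each round a player picks a point of a compact set $S\subset\R^d$ and receives a noisy value of an unknown mean reward function at that point. The regret is the expected reward lost relative to playing a maximizer throughout. The player has to learn where the function is large while paying for every sample taken where it is small.

Smoothness alone does not make this feasible in high dimensions. For rewards of H\"older smoothness $\beta$, the optimal regret is $n^{(d+\beta)/(d+2\beta)}$ up to logarithmic factors; see \cite{Kle04,BMSS} for $\beta\le1$, \cite{LWS} for the upper bound when $\beta>1$, and \cite{Singh} for lower bounds. This is close to linear when $d$ is large, so further structure is needed.

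\subsection*{Low dimensional reward models}
Tyagi, Stich and G\"artner \cite{TSG} considered mean rewards $g(Ax)$ on a ball, with $g\in C^2$ and $A\in\R^{k\times d}$ unknown. They adopted from Fornasier, Schnass and Vyb\'iral \cite{FSV} a parameter $\alpha$, which measures how strongly each relevant direction shows up in the gradient at a random point. Their algorithm estimates the row space of $A$ by low-rank matrix recovery, following \cite{TC}, and then plays inside the estimate. For $k\ge3$ its regret is
\begin{equation}\label{eq:old}
O\Big(k^{13}d^2\sigma^2\alpha^{-6}(\log n)^4\,n^{\frac4{k+2}}+n^{\frac{k+1}{k+2}}(\log n)^{\frac1{k+2}}\Big),
\end{equation}
and for $k\le2$ they obtain the exponent $(k+1.5)/(k+2)$. Djolonga, Krause and Cevher \cite{DKC} independently analyzed a similar scheme for $g$ in a reproducing kernel Hilbert space. We know of no later improvement of \eqref{eq:old} for this class, and of no lower bound that determines the roles of $d$ and $\alpha$.

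\subsection*{Other related work}
Linear rewards on the sphere have regret of order $d\sqrt n$ \cite{RT}. The same rate holds, up to logarithms, for phase retrieval \cite{LH}; see \cite{Huang} for low-rank polynomial rewards. Rajaraman, Han, Jiao and Ramchandran \cite{RHJR} study $k=1$ for links that are increasing, or even and increasing on $[0,1]$. They identify a \emph{burn-in cost}, which is paid before the regret becomes sublinear. In all these models the shape of $g$ says where the maximum lies. Here it does not.

Unknown links have also been studied in contextual problems with finitely many arms and random contexts. Single-index rewards are treated in \cite{MC,DBG}, where \cite{DBG} obtains regret $\tO(d^2n^{2/3})$ for non-monotone Lipschitz links with a nonzero mean derivative. Monotone multi-index rewards are treated in \cite{DDBG}. In those problems the player does not choose freely where to sample and does not compete with the maximum over a ball, so the results are not comparable with ours.

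\subsection*{Our contributions}
We determine the minimax regret of the class of \cite{TSG} jointly in $n$, $d$ and $\alpha$, up to logarithmic factors and for every fixed $k$. We add no assumption on the reward.

First, the leading term of our bound is $n^{(k+2)/(k+4)}$, with no logarithm and no factor depending on $d$ or $\alpha$. This is the rate for a known matrix $A$. Second, we identify the price of not knowing $A$. For $k\ge2$ it is $d/\alpha^2+(d^2/\alpha)^{2/3}n^{1/3}$, and we prove that both terms are necessary. The term in $n^{1/3}$ is absent when $k=1$. Third, the algorithm is not given $\alpha$, and the horizon can be unknown as well. The removal of the logarithm and the case of an unknown horizon were both raised in \cite[Section 5]{TSG}.

\subsection*{Organization of the paper}
Section \ref{sec:setup} fixes the model. Section \ref{sec:main} outlines the method and states the results, which are proved in Section \ref{sec:analysis}. Section \ref{sec:conc} lists what remains open. The proofs of all lemmas are in the appendix.

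\section{Problem Setup}\label{sec:setup}

The arms form the ball $B_d(\rho)\subset\R^d$ of radius $\rho=1+\nu$, where $\nu>0$. Playing $x_t$ in round $t$ yields $\bar r(x_t)+\zeta_t$, where the $\zeta_t$ are independent $N(0,\sigma^2)$ variables and
\[
\bar r(x)=g(Ax),\qquad A\in\R^{k\times d},\quad AA^T=I_k .
\]
The assumptions are those of \cite{TSG}. The function $g$ is $C^2$ on $B_k(\rho)$, and its partial derivatives of orders $0,1,2$ are bounded in absolute value by $C_2$. Moreover
\begin{equation}\label{eq:alpha}
\sigma_k\big(\E\,[\nabla\bar r(z)\nabla\bar r(z)^T]\big)\ge\alpha>0,\qquad z\text{ uniform on }\mathbb S^{d-1},
\end{equation}
where $\sigma_k$ is the $k$th singular value. The player knows $k,d,\nu,C_2,\sigma$, and also $n$ until Remark \ref{rem:anytime}. The regret is
\[
R(n)=n\max_{B_d(\rho)}\bar r-\E\sum_{t=1}^n\bar r(x_t).
\]
The minimax regret $R^*(n)$ is the infimum over algorithms of the supremum of $R(n)$ over all such $(g,A)$.

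\medskip\noindent\textbf{Normalization.}
Put
\begin{equation}\label{eq:norm}
\Lambda=\max\{\sigma,k\rho^2C_2\},\qquad a=(\rho^2-1)\alpha/\Lambda^2,\qquad f(x)=\bar r(\rho x)/\Lambda .
\end{equation}
For the upper bound we work with $f$ on the unit ball $B$. The noise then has variance at most $1$, and the regret is divided by $\Lambda$. Let $V$ be the row space of $A$ and $P$ the orthogonal projection onto $V$. We have $f(x)=f(Px)$, $\nabla f(x)\in V$, $\|\nabla f(x)\|\le1$, and
\begin{equation}\label{eq:taylor}
\begin{gathered}
\|\nabla f(y)-\nabla f(x)\|\le\|P(y-x)\|,\\
|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le\tfrac12\|P(y-x)\|^2 .
\end{gathered}
\end{equation}
Fix a maximizer $x^*\in V\cap B$. Let $\gap(x)=f(x^*)-f(x)\in[0,2]$ and $G^*=\|\nabla f(x^*)\|$. First order optimality gives $\nabla f(x^*)=G^*x^*$, with $\|x^*\|=1$ if $G^*>0$.

Call a probability measure $\mu$ on $B$ \emph{$\beta$-informative} if
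\[
\int(1-\|z\|^2)\ip{\nabla f(z)}{v}^2\,d\mu(z)\ge\beta\qquad\text{for all unit }v\in V.
\]
By \eqref{eq:alpha}, the uniform measure $\mu_0$ on the sphere of radius $1/\rho$ is $a$-informative. In particular $a\le1$. If $k\ge2$, we may take $v\perp\nabla f(0)$, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:asmall}
a\le\int\|Pz\|^2d\mu_0(z)\le k/d .
\end{equation}

For a $k$-dimensional subspace $U$ with projection $P_U$, let
\[
\err(U)=\|(I-P)P_U\|=\|(I-P_U)P\|
\]
be the sine of its largest principal angle with $V$. For $0<h\le1$, let $\cN_h(U)$ be the union of an $h$-net of $U\cap B$ and an $h$-net of $U\cap\mathbb S^{d-1}$. We choose it with $|\cN_h(U)|\le2(3/h)^k$.

\section{Main idea and Results}\label{sec:main}

The following lemma says how accurate an estimate of $V$ has to be.

\begin{lemma}\label{lem:net}
Let $0<h\le1$ and suppose that
\begin{equation}\label{eq:two}
\err(U)^2\le h\qquad\text{and}\qquad G^*\dist(x^*,U)^2\le h^2 .
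\end{equation}
Then some $x^\circ\in\cN_h(U)$ has $\|Px^\circ-x^*\|\le3h$ and $\gap(x^\circ)\le6h^2$. If $G^*>0$, then $x^\circ$ can be taken to be a unit vector.
\end{lemma}

Thus, for a loss of $h^2$ per round, an error of $\sqrt h$ suffices in all directions but one. The exceptional direction $x^*$ needs more accuracy only when the slope $G^*$ is large, and a large slope is itself a cheap source of information. The algorithm therefore has three phases.

\begin{enumerate}
\item \textbf{PHASE 1} (Subspace recovery.) We obtain the first condition in \eqref{eq:two} by repeatedly halving $\err(U)$. Since $f$ is nearly constant along $U^\perp$, finite differences in those directions can use long steps, which suppresses the noise.
\item \textbf{PHASE 2} (Refinement.) We obtain the second condition. We find the nearly optimal boundary points that have a large slope, select at most $k$ that represent all the others, and estimate the gradient there using only nearly optimal arms.
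\item \textbf{PHASE 3} (Optimization.) We run a finite armed bandit algorithm on $\cN_h(U)$.
\end{enumerate}
We write $R_1,R_2,R_3$ for the normalized regrets of the three phases.

Several ingredients come from earlier work. Finite differences at random points are used in \cite{FSV,TSG}. Stretching neighborhoods along the estimated irrelevant directions is the structure adaptive idea of Hristache, Juditsky, Polzehl and Spokoiny \cite{HJPS}. Our uneven allocation of samples in Phase 1 is a form of Levin's work investment strategy \cite{Gol}. The quadratic loss from an angular error on a ball is exploited in \cite{RT}, and the quadratic loss from discretizing near a maximum in \cite{AOS}. Phase 2 uses successive elimination \cite{EMM} and barycentric spanners \cite{AK}.

\subsection*{Main results}
Define
\[
\Psi_k(n,d,\alpha)=
\begin{cases}
d/\alpha^2+(d^2/\alpha)^{2/3}n^{1/3},&k\ge2,\\
d/\alpha^2+d^2/\alpha+d\sqrt n,&k=1.
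\end{cases}
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $1\le k\le d$, $n\ge2$ and $\alpha>0$, the algorithm of Section \ref{sec:total} satisfies
\[
R(n)\le C\Lambda\Big(n^{\frac{k+2}{k+4}}+(k\log 2n)^C\,\Psi_k(n,d,a)\Big),
\]
with $\Lambda$ and $a$ as in \eqref{eq:norm}. The algorithm does not use $\alpha$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $\nu,C_2,\sigma>0$. There are $c,d_0>0$ with the following property. Let $d\ge d_0$ and $\alpha\ge e^{-d/10}$, with $\alpha\le c/d$ if $k\ge2$ and $\alpha\le c$ if $k=1$. Then for all $n\ge1$,
\[
R^*(n)\ge c\min\Big\{n,\ n^{\frac{k+2}{k+4}}+\Psi_k(n,d,\alpha)\Big\}.
\]
\end{theorem}

Here $a$ is a constant multiple of $\alpha$, and $R(n)\le2\Lambda n$ always, so the two bounds match up to powers of $\log n$. The upper limits on $\alpha$ lose only a constant factor: beyond them the class is empty, by $a\le1$ and \eqref{eq:asmall}. All factors depending on $k$ in Theorem \ref{thm:upper} are polynomial.

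\section{Analysis}\label{sec:analysis}

Set
\[
\lambda=C_0k\log(2n),\qquad\eta=\lambda^{-4},
\]
where $C_0$ is a sufficiently large absolute constant. In the proof of Theorem \ref{thm:upper}, $O(\cdot)$ hides absolute constants and $\tO(\cdot)$ hides an absolute power of $\lambda$.

To \emph{measure} $x$ to accuracy $\epsilon\le1$ is to play it $\lceil\lambda/\epsilon^2\rceil$ times and record the average reward $\hat f(x)$. The algorithm stops after $n$ rounds. For the analysis we let Phases 1 and 2 run to completion, with noiseless rewards after round $n$; this can only add regret. At most $n$ measurements involve noise. Hence, with probability at least $1-2ne^{-\lambda/2}$, all measurements are \emph{accurate}, meaning that $|\hat f(x)-f(x)|\le\epsilon$.

Both phases use the following selection rule. Let $W\subset\R^d$ be finite and let $q=\min\{k,\dim\operatorname{span}W\}$. Linearly independent vectors $p_1,\dots,p_q\in W$ are \emph{pivots} of $W$ if replacing any one of them by an element of $W$ multiplies the $q$-dimensional volume they span by at most $2$. Pivots can be found by making such replacements until none more than doubles the volume. Part (i) below is the spanner property of \cite{AK}, and part (ii) is a version of the maximal volume principle of \cite{GT}.

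\begin{lemma}\label{lem:pivot}
Let $L$ be the span of pivots $p_1,\dots,p_q$ of $W$, and let $w\in W$.
\begin{enumerate}
\item[(i)] $P_Lw=\sum_ic_ip_i$ with $|c_i|\le2$ for all $i$.
\item[(ii)] If all elements of $W$ are within distance $\epsilon$ of $V$, then $\dist(w,L)\le4k\epsilon$, and hence $\dist(Pw,L)\le5k\epsilon$.
\end{enumerate}
\end{lemma}

In Sections \ref{sec:p1} and \ref{sec:p2} we assume $d\le n$. We fix a guess $\hat a\in[1/n,1]$ for $a$ and a target resolution $h_*\in[1/n,1]$, and put
\[
\vartheta=\eta\sqrt{h_*},\qquad\theta_0=\vartheta/\lambda^2 .
\]

\subsection{Analysis of the subspace recovery phase}\label{sec:p1}

The routine $\textsc{Halve}(U,\theta,\mu,\beta)$ takes a $k$-dimensional subspace $U$, a bound $\theta\le1$ on its error, a measure $\mu$, and a number $\beta\in[1/n,1]$.

\begin{enumerate}
\item Choose an orthonormal basis $e_1,\dots,e_k$ of $U$ and a uniformly random orthonormal basis $e_{k+1},\dots,e_d$ of $U^\perp$. Let $\tau=\beta/\lambda$.
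\item For $j=1,\dots,\lfloor1/\tau\rfloor$, draw $z_j\sim\mu$ independently. Put $r_j=\sqrt{1-\|z_j\|^2}$, $\gamma_j=\sqrt{j\tau}$, and
\[
s_{ij}=\begin{cases}\eta\gamma_j,&i\le k,\\ \min\{1,\eta\gamma_j\sqrt d/\theta\},&i>k,\end{cases}
\qquad
\epsilon_j=\min\{\eta^2\gamma_j^2,\ \eta\gamma_j\theta/\sqrt d\}.
\]
Change the signs of the $e_i$ so that $\ip{z_j}{e_i}\le0$; then $z_j+r_js_{ij}e_i\in B$. Measure these $d$ points and $z_j$ to accuracy $\epsilon_j$, and form
\[
w_j=\frac1{\gamma_j}\sum_{i=1}^d\frac{\hat f(z_j+r_js_{ij}e_i)-\hat f(z_j)}{s_{ij}}\,e_i .
\]
\item Compute pivots of $\{w_j\}$. If there are $k$ of them and the matrix they form has $\sigma_k\ge1/(8\sqrt k)$, return their span. Otherwise report failure.
\end{enumerate}

The growing thresholds $\gamma_j$ allow the routine to detect both small gradients that occur often and large gradients that occur rarely.

\begin{lemma}\label{lem:halve}
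\textsc{Halve} uses $\tO(d/\beta^2+d^2/(\beta\theta^2))$ rounds. Suppose that $\err(U)\le\theta$. Outside an event of probability at most $e^{-\lambda/5}$ over its random draws, the following hold whenever its measurements are accurate.
\begin{enumerate}
\item[(i)] If it returns $U'$, then $\err(U')\le\theta/2$.
\item[(ii)] If $\mu$ is $\beta$-informative, it does not report failure.
\end{enumerate}
\end{lemma}

Phase 1 starts from an arbitrary $U$ and $\theta=1$. While $\theta>\theta_0$, it replaces $U$ by the output of \textsc{Halve} and halves $\theta$. It aborts if a call reports failure. For $k\ge2$, every call uses $(\mu,\beta)=(\mu_0,\hat a)$.

\subsection*{Handling a single parameter}
For $k=1$ we use the fact that exploration is expensive only if $f$ varies a lot, in which case better sampling points are available. Before each call, with $U$ spanned by a unit vector $u$, measure an equally spaced $\sqrt{\hat a}$-net of $U\cap B$ to accuracy $\sqrt{\hat a}$. Let $\hat\omega$ be the largest measured value minus the smallest. If $\hat\omega\le8\sqrt{\hat a}$, use $(\mu,\beta)=(\mu_0,\hat a)$. Otherwise use $\beta=\min\{1,\hat\omega^2/64\}$, and let $\mu$ be the law of $u\cos\varphi$ with $\varphi$ uniform on $[0,\pi]$.

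Let $\cE$ be the event that all measurements are accurate and that no exceptional event of Lemma \ref{lem:halve} occurs.

\begin{proposition}\label{prop:p1}
On $\cE$, Phase 1 either returns $U_0$ with $\err(U_0)\le\theta_0$ or aborts, and it aborts only if $\hat a>a$. In both cases
\[
R_1=\tO\Big(\frac d{\hat a^2}+\frac{d^2}{\hat ah_*}\Big)\quad(k\ge2),\qquad
R_1=\tO\Big(\frac d{\hat a^2}+\frac{d^2}{\hat a}+\frac{d^2}{h_*^2}\Big)\quad(k=1).
\]
\end{proposition}

\begin{proof}
There are at most $\lambda$ calls, each with $\theta>\theta_0=\lambda^{-6}\sqrt{h_*}$. For $k\ge2$ the claims follow from Lemma \ref{lem:halve} by induction, as each round costs at most $2$.

Let $k=1$, and consider a call with $\err(U)\le\theta$. Let $\omega$ and $\omega_U$ denote $\max f-\min f$ over $B$ and over $U\cap B$. For $x\in V\cap B$ we have $|f(x)-f(P_Ux)|\le\|P(I-P_U)Px\|\le\theta^2$. Hence
\[
\omega\le\omega_U+2\theta^2,\qquad \hat\omega-2\sqrt{\hat a}\le\omega_U\le\hat\omega+4\sqrt{\hat a}.
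\]
In particular $\hat\omega\le4$ and $\beta=\max\{\hat a,\hat\omega^2/64\}$. If $\hat\omega>8\sqrt{\hat a}$, then $\omega_U\ge3\hat\omega/4$, and Cauchy--Schwarz gives
\[
\frac1\pi\int_0^\pi\sin^2\varphi\,\|\nabla f(u\cos\varphi)\|^2d\varphi
\ge\Big(\frac1\pi\int_0^\pi\Big|\frac d{d\varphi}f(u\cos\varphi)\Big|d\varphi\Big)^2
\ge\frac{\omega_U^2}{\pi^2}\ge\beta .
\]
Since $\dim V=1$, the measure $\mu$ is then $\beta$-informative. The claims on the output now follow from Lemma \ref{lem:halve}.

Each round costs at most $\omega\le\min\{2,12\sqrt\beta+2\theta^2\}$, and the net takes $\tO(\hat a^{-3/2})$ rounds. So the call and its net together cost
\[
\tO\Big(\frac d{\hat a^2}+\frac{d^2}{\sqrt\beta\,\theta^2}+\frac{d^2}\beta\Big)
=\tO\Big(\frac d{\hat a^2}+\frac{d^2}{\hat a}+\frac{d^2}{\theta^4}\Big).\qedhere
\]
\end{proof}

\subsection{Analysis of the refinement and optimization phases}\label{sec:p2}

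For $h_*\le h\le1$, call $U$ \emph{$h$-good} if $\err(U)\le\vartheta$ and $G^*\dist(x^*,U)^2\le h^2$. Such a subspace satisfies \eqref{eq:two}. The routine $\textsc{Refine}(U,h)$ has four steps.

\begin{enumerate}
\item Take as arms the points of $\cN_h(U)$ and all points $(1-\ell)x$, where $x\in\cN_h(U)$ is a unit vector and $\ell\in[h^2,\eta h]$ is a power of two. Let $\epsilon$ run through $1,\frac12,\frac14,\dots$, ending with the first value that is at most $h^2/8$. At each level, measure all remaining arms to accuracy $\epsilon$, and discard those whose value is more than $2\epsilon+11h^2$ below the largest.
\item Call a pair $(x,\ell)$ \emph{steep} if $x$ and $(1-\ell)x$ both survive and their last measurements satisfy $\hat f(x)-\hat f((1-\ell)x)\ge h^2$. Compute pivots of $\{x/\sqrt\ell:(x,\ell)\text{ steep}\}$.
\item \emph{Probe} each of the at most $k$ pairs that give a pivot, as follows. Let $z=(1-\ell)x$, and let $(e_i)$ be an orthonormal basis of $U^\perp$. Measure $x$, $z$ and all $z+\sqrt\ell e_i$ afresh to accuracy $\eta h^2/\sqrt d$. These points lie in $B$, since $(1-\ell)^2+\ell\le1$. Put
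\[
D=\hat f(x)-\hat f(z),\qquad D_i=\hat f(z+\sqrt\ell e_i)-\hat f(z),\qquad
w=\frac x{\sqrt\ell}+\frac1D\sum_iD_ie_i .
\]
(Put $w=0$ if $D=0$, which does not happen on $\cE$.)
\item Let $W$ consist of the vectors $\lambda^3w$ from step (3) and the vectors $u_1/\theta_0,\dots,u_k/\theta_0$, where $(u_i)$ is an orthonormal basis of $U_0$. Return the span of pivots of $W$.
\end{enumerate}

A probe corrects $x/\sqrt\ell$ to a vector very close to $V$, and it does so cheaply.

\begin{lemma}\label{lem:probe}
Let $U$ be $h$-good. On $\cE$, every arm played in a probe has gap $O(h^2)$, and
\[
\dist(w,V)\le\lambda^{-3},\qquad\|w-x/\sqrt\ell\|=O(1).
\]
\end{lemma}

\begin{lemma}\label{lem:refine}
Let $\lambda h_*\le h\le1$, let $U$ be $h$-good, and let $\err(U_0)\le\theta_0$. On $\cE$, $\textsc{Refine}(U,h)$ returns an $(h/\lambda)$-good subspace, and its regret is
\[
O\big(\lambda^2(3/h)^kh^{-2}\big)+\tO(d^2/h^2).
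\]
\end{lemma}

\subsection*{Bounding $R_2$}
Let $J\ge0$ be the largest integer with $\lambda^Jh_*\le1$. The subspace $U_0$ is $\lambda^Jh_*$-good, because $\vartheta\le1/\lambda<\lambda^Jh_*$. Phase 2 starts from $U_0$ and applies \textsc{Refine} with $h=\lambda^jh_*$ for $j=J,\dots,1$. By Lemma \ref{lem:refine}, on $\cE$ it ends with an $h_*$-good subspace $U$, and
\begin{equation}\label{eq:R2}
R_2=O\big((3/h_*)^kh_*^{-2}\big)+\tO(d^2/h_*^2).
\end{equation}
The factor $\lambda^2$ has disappeared because the last call has $h=\lambda h_*$.

\subsection*{Bounding $R_3$}
Phase 3 runs MOSS \cite{AB} on $\cN_{h_*}(U)$. With $K$ arms, $1$-subgaussian noise and horizon $T$, the expected regret of MOSS against the best arm is at most $39\sqrt{KT}$ plus the sum of the arms' gaps \cite[Theorem 9.1]{LS}. Together with Lemma \ref{lem:net}, this shows that on $\cE$
\begin{equation}\label{eq:R3}
\E[R_3\mid\text{Phases 1 and 2}]=O\big(nh_*^2+\sqrt{n(3/h_*)^k}+(3/h_*)^k\big).
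\end{equation}

\subsection{Bounding the total regret}\label{sec:total}

The complete scheme is as follows.

\medskip\noindent\textbf{Algorithm.} Start with $\hat a=1$.
\begin{enumerate}
\item Let $h_*$ be the largest of
\[
3n^{-\frac1{k+4}},\qquad(d^2/n)^{1/4},\qquad\big(d^2/(\hat an)\big)^{1/3},
\]
omitting the third number if $k=1$. If $h_*>1$ or $\hat a<1/n$, play the origin until the end.
\item Run Phase 1. If it aborts, halve $\hat a$ and return to (1).
\item Run Phase 2, and then run Phase 3 for the remaining rounds.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Whenever step (2) is reached, we have $d^2\le n$ and $\hat a,h_*\in[1/n,1]$, as assumed above. There are at most $\lambda$ guesses, and hence at most $\lambda^2$ calls to \textsc{Halve}. Therefore
\[
\Prob(\cE^c)\le2ne^{-\lambda/2}+\lambda^2e^{-\lambda/5}\le1/n,
\]
and $\cE^c$ contributes at most $2$ to the normalized regret.

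On $\cE$, every guess satisfies $\hat a>a/2$ by Proposition \ref{prop:p1}. Write $\Psi'=\Psi_k(n,d,a)+d\sqrt n$. For every guess, the choice of $h_*$ gives
\[
nh_*^2=O\big(n^{\frac{k+2}{k+4}}+\Psi'\big),\qquad
3/h_*\le n^{\frac1{k+4}},\qquad
d^2/h_*^2\le d\sqrt n .
\]
For $k\ge2$ it also gives $d^2/(\hat ah_*)\le(d^2/\hat a)^{2/3}n^{1/3}$.

So all runs of Phase 1 together cost $\tO(\Psi')$. By \eqref{eq:R2} and \eqref{eq:R3}, Phases 2 and 3 cost $O(n^{\frac{k+2}{k+4}})+\tO(\Psi')$. If instead the algorithm ends in step (1), the remaining rounds cost at most $2n\le2\max\{nh_*^2,1/\hat a\}$, which obeys the same bound.

This proves the theorem for $k=1$. For $k\ge2$ it remains to absorb a term $\Gamma d\sqrt n$ with $\Gamma=\tO(1)$. By the arithmetic-geometric mean inequality and \eqref{eq:asmall},
\[
\Gamma d\sqrt n\le n^{2/3}+\Gamma^2d^2n^{1/3}
\le n^{\frac{k+2}{k+4}}+\Gamma^2k^{2/3}(d^2/a)^{2/3}n^{1/3}.\qedhere
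\]
\end{proof}

\begin{remark}\label{rem:anytime}
If $n$ is unknown, restart the algorithm with horizons $2,4,8,\dots$. The leading terms form a geometric series, and the other terms gain at most a factor $O(\log n)$. So Theorem \ref{thm:upper} holds for all $n$ simultaneously, with a larger $C$.
\end{remark}

\subsection{Optimality in $n$, $d$ and the tractability parameter $\alpha$}

We now prove Theorem \ref{thm:lower}. In this subsection constants, including those in $\gtrsim$ and $\asymp$, may depend on $k,\nu,C_2,\sigma$. The vectors $e_i$ now denote the standard basis.

Our instances have $g(y)=c_0\phi(y/\rho)$, where $\phi$ is a \emph{profile} on the unit ball of $\R^k$. The profiles involve a parameter $\kappa\in(0,1]$. Their partial derivatives up to order two are bounded by a constant $K$ that depends only on $k$. We set
\[
c_0=C_2/K,\qquad\kappa=2\rho\sqrt\alpha/c_0,\qquad s=\sigma/c_0 .
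\]
Then $g$ obeys the bound $C_2$, and $\kappa\le1$ if $c$ is small. After rescaling, the player faces the mean reward $F(x)=\phi(Ax)$ on $B$, with noise variance $s^2$. Gaps and regret below refer to $F$. Write $Q(y)=\sum_{i=2}^ky_i^2$.

\begin{lemma}\label{lem:valid}
Under the hypotheses of Theorem \ref{thm:lower}, there is $\varphi\in\{0,\pi/2\}$ with the following property. Suppose that $\phi(y)=\mathrm{const}+\psi(y_1)+Q(y)$ for $\|y\|\le1/4$, where either $\psi$ is linear with slope at least $\kappa$, or $\psi(y_1)=\kappa^2\sin(y_1/\kappa+\varphi)$. Then \eqref{eq:alpha} holds.
\end{lemma}

To hide one direction, let $m=d-k$, and let $\Pi$ be the projection onto the last $m$ coordinates. Let $\xi\sim N(0,I_m/m)$ be supported on those coordinates. For $\theta\in(0,1]$ put
\[
u=e_1+\theta\xi,\qquad\bar u=u/\|u\|,\qquad\epsilon=10^{-4}\theta^2,
\]
and let $A$ have rows $\bar u,e_2,\dots,e_k$. The \emph{target} $x^\xi$ will be either $\bar u$ or $(\bar u+e_2)/\sqrt2$. Define a cap around it and a bump supported on that cap:
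\[
\cC_\xi=\{x\in B:\ip x{x^\xi}>1-\epsilon\},\qquad
p_\xi(x)=\epsilon^{-1}\big(\ip x{x^\xi}-1+\epsilon\big)_+^3 .
\]
The bump is a $C^2$ function of $Ax$. Its derivatives up to order two are bounded by $6$, and $p_\xi(x^\xi)=\epsilon^2$.

The next lemma says that the cap cannot be found without collecting information of order $m$. Mutual information arguments of this kind are used for ridge bandits in \cite{LH,RHJR}.

\begin{lemma}\label{lem:hide}
Let $m\ge12$ and $n\le e^{m/2}$. Let $F_\xi$ agree with $F^0_\xi$ outside $\cC_\xi$. Suppose that, up to adding a function of $x$ alone, one of the following holds.
\begin{enumerate}
\item[(i)] $|F^0_\xi(x)|\le\kappa^2$ for all $x$ and $\xi$. In this case put $v(x)=\kappa^4$.
\item[(ii)] $F^0_\xi(x)=\ip{L(x)}\xi$ for a fixed map $L$. In this case let $v$ be any function with $v(x)\ge\|L(x)\|^2/m$.
\end{enumerate}
Run any algorithm on $F_\xi$. Let $N$ be the first round with $\sum_{t\le N}v(x_t)>s^2m/8$, or $N=n$ if there is none. Then with probability at least $1/2$ we have $\|\xi\|\le2$ and $x_1,\dots,x_N\notin\cC_\xi$.
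\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to prove $R^*(n)\gtrsim\min\{n,T\}$ for each term $T$ of the sum separately. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$.

\smallskip\noindent\emph{The term $n^{(k+2)/(k+4)}$.}
We use the usual bump construction (cf.\ \cite{Kle04,Singh}), with any fixed $A$. For $h\le1/8$, choose $M\ge2$ points $y^1,\dots,y^M$ in the shell $5/8\le\|y\|\le7/8$, at mutual distances at least $h$ and with $M\gtrsim h^{-k}$. Let
\[
\phi_0(y)=\chi(\|y\|)\big(-3+\kappa y_1+Q(y)\big)\le0,\qquad
\phi_j(y)=\phi_0(y)+h^2\chi(\|y-y^j\|/h).
\]
These profiles are admissible by Lemma \ref{lem:valid}. Let $N_j$ count the rounds with $\|Ax_t-y^j\|<h/2$. Under $\phi_0$, some $j$ has $\E N_j\le n/M$. For this $j$, the Kullback--Leibler divergence from the law of the game under $\phi_0$ to its law under $\phi_j$ is at most $nh^4/(2s^2M)$. This is at most $1/8$ if $h$ is a small constant multiple of $n^{-1/(k+4)}$. Pinsker's inequality then gives $\E N_j\le3n/4$ under $\phi_j$. So the regret under $\phi_j$ is at least $nh^2/4\gtrsim n^{(k+2)/(k+4)}$.

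If $n>e^{m/2}$ and $d_0$ is large, then $n\ge e^{0.45d}$, and $\alpha\ge e^{-d/10}$ implies $\Psi_k(n,d,\alpha)\le3n^{(k+2)/(k+4)}$. So we may now assume $n\le e^{m/2}$.

In each construction below, $F_\xi$ is a function of $Ax$, and it is admissible for $\|\xi\|\le2$ by Lemma \ref{lem:valid}, since then $1\le\|u\|\le3$. We bound $\sum_t\gap(x_t)$ from below on the event of Lemma \ref{lem:hide}. Averaging over $\xi$ then gives an admissible instance whose regret is at least half of that bound.

\smallskip\noindent\emph{The term $d/\alpha^2$.}
Take $\theta=1$, $x^\xi=\bar u$, and
\[
F^0_\xi(x)=\kappa^2\sin\big(\ip{\bar u}x/\kappa+\varphi\big)+Q(x),\qquad F_\xi=F^0_\xi+8\epsilon^{-2}p_\xi .
\]
Here $\epsilon$ is an absolute constant. Every arm outside the cap has gap at least $1$. Case (i) of the lemma gives regret at least $N\ge\min\{n,s^2m/(8\kappa^4)\}\asymp\min\{n,d/\alpha^2\}$.

\smallskip\noindent\emph{The term $(d^2/\alpha)^{2/3}n^{1/3}$, for $k\ge2$.}
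Take $x^\xi=(\bar u+e_2)/\sqrt2$. Write $\chi_2(x)=\chi(\ip x{e_2})$, and let
\[
F^0_\xi(x)=\chi_2(x)\big(-5+\kappa\ip ux+Q(x)\big),\qquad F_\xi=F^0_\xi+p_\xi .
\]
Outside the cap, only arms with $\chi_2>0$ carry information about $\xi$, and these arms are costly. (Costly informative arms also drive the lower bound of \cite{HLW} for sparse linear bandits.) Precisely, for $\|\xi\|\le2$ we have $F^0_\xi\le-\chi_2$ and $F_\xi(x^\xi)=\epsilon^2$, so
\[
\gap(x)\ge\epsilon^2+\chi_2(x)\qquad\text{for }x\notin\cC_\xi .
\]
Case (ii) applies with $v(x)=\kappa^2\theta^2\chi_2(x)/m$. Either $N=n$, or $\sum_{t\le N}\chi_2(x_t)>s^2m^2/(8\kappa^2\theta^2)$. Hence the regret is $\gtrsim\min\{n\theta^4,\,d^2/(\alpha\theta^2)\}$. The choice $\theta^2=\min\{1,(d^2/(\alpha n))^{1/3}\}$ gives $\min\{n,(d^2/\alpha)^{2/3}n^{1/3}\}$.

\smallskip\noindent\emph{The term $d^2/\alpha$, for $k=1$.}
Take $\theta=1$, $x^\xi=\bar u$, $F^0_\xi(x)=\kappa\ip ux$ and $F_\xi=F^0_\xi+8\epsilon^{-2}p_\xi$. Arms outside the cap have gap at least $1$. Case (ii) with $v=\kappa^2/m$ gives regret at least $N\gtrsim\min\{n,d^2/\alpha\}$.

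\smallskip\noindent\emph{The term $d\sqrt n$, for $k=1$.}
This is the linear bandit rate \cite{RT}, which we derive within our class. Take $x^\xi=\bar u$ and $F_\xi(x)=F^0_\xi(x)=\ip ux$, with $v(x)=\theta^2\|\Pi x\|^2/m$. Outside the cap,
\[
\gap(x)\ge1-\ip{\bar u}x\ge\max\{\epsilon,\tfrac12\|x-\bar u\|^2\}.
\]
For $\|\xi\|\le2$ it follows that $\|\Pi x\|^2\le2\|x-\bar u\|^2+8\theta^2\lesssim\gap(x)$ there. So the regret is $\gtrsim\min\{n\theta^2,d^2/\theta^2\}$. Take $\theta^2=\min\{1,d/\sqrt n\}$.
\end{proof}

The case $\alpha\asymp1/d$ is the one singled out in \cite{TSG}. There \eqref{eq:old} reads $\tO(d^8n^{4/(k+2)}+n^{(k+1)/(k+2)})$. Since $d^3\le d^2n^{1/3}$ for $n\ge d^3$, our theorems give the following.

\begin{corollary}
Fix $k\ge2$, and let $\alpha=c'/d$ for a sufficiently small constant $c'>0$. For large $d$, up to constants and powers of $\log n$,
\[
R^*(n)\asymp\min\big\{n,\ d^2n^{1/3}+n^{\frac{k+2}{k+4}}\big\}.
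\]
Thus the regret is linear until $n=d^3$, is of order $d^2n^{1/3}$ until $n=d^{3(k+4)/(k+1)}$, and is of order $n^{(k+2)/(k+4)}$ afterwards.
\end{corollary}

\section{Concluding Remarks}\label{sec:conc}

The minimax regret of this problem is the sum of three costs. One is paid to detect the hidden subspace, one to locate it precisely enough to reach the boundary of the ball, and one to optimize a $C^2$ function of $k$ variables. The second cost separates $k=1$ from $k\ge2$. With two parameters, one of them can make it expensive to learn the other.

\subsection*{Future work}
We have not optimized the power of $k\log n$ that multiplies $\Psi_k$, and our lower bound treats $k$ and $\sigma$ as constants. The sharp dependence on these quantities remains open, as does the range $\alpha<e^{-d/10}$. Phase 2 relies on the curvature of the ball, so other sets of arms may have different rates.

\appendix
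\section{Proofs}

\subsection{Proof of Lemma \ref{lem:net}}
Let $p=P_Ux^*$. Then $\|x^*-Pp\|=\|P(I-P_U)Px^*\|\le\err(U)^2\le h$.

If $G^*=0$, take $x^\circ\in\cN_h(U)$ within $h$ of $p$. Then $\|Px^\circ-x^*\|\le2h$, and \eqref{eq:taylor} gives $\gap(x^\circ)\le2h^2$.

If $G^*>0$, let $\delta=\dist(x^*,U)$, so that $\|p\|=\sqrt{1-\delta^2}$ and $\delta^2\le h$. Write $p=\|p\|\bar p$ with a unit vector $\bar p\in U$. Take a unit vector $x^\circ\in\cN_h(U)$ within $h$ of $\bar p$. Since $\|\bar p-p\|\le\delta^2$, we get $\|Px^\circ-x^*\|\le3h$. Also
\[
\ip{x^*}{x^\circ}=\|p\|\ip{\bar p}{x^\circ}\ge(1-\delta^2)(1-h^2/2).
\]
By \eqref{eq:taylor}, $\gap(x^\circ)\le G^*(\delta^2+h^2/2)+9h^2/2\le6h^2$. \qed

\subsection{Proof of Lemma \ref{lem:pivot}}
(i) Replacing $p_i$ by $P_Lw$ multiplies the volume by $|c_i|$. Replacing it by $w$ gives a volume at least as large. Hence $|c_i|\le2$.

(ii) If $q<k$, then $w\in L$. Otherwise put $p_0=w$. The $k+1$ vectors $Pp_0,\dots,Pp_k$ are linearly dependent. So $\sum_ib_iPp_i=0$ for coefficients with $\max_i|b_i|=|b_j|=1$, and then $\|\sum_ib_ip_i\|\le(k+1)\epsilon$. Thus $p_j$ is within $(k+1)\epsilon$ of the span of the other vectors. Therefore
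\begin{align*}
\dist(w,L)\operatorname{vol}(p_1,\dots,p_k)&=\operatorname{vol}(p_0,\dots,p_k)
\le(k+1)\epsilon\operatorname{vol}(p_i:i\ne j)\\
&\le2(k+1)\epsilon\operatorname{vol}(p_1,\dots,p_k).
\end{align*}
This gives $\dist(w,L)\le4k\epsilon$. The last claim follows from $\|w-Pw\|\le\epsilon$. \qed

\subsection{Proof of Lemma \ref{lem:halve}}
The number of rounds is
\[
(d+1)\sum_j\Big\lceil\frac\lambda{\epsilon_j^2}\Big\rceil
=\tO\Big(\sum_{j\le1/\tau}\Big[\frac d{(j\tau)^2}+\frac{d^2}{j\tau\theta^2}\Big]\Big)
=\tO\Big(\frac d{\beta^2}+\frac{d^2}{\beta\theta^2}\Big).
\]

\smallskip\noindent\emph{The random basis.}
We claim that with probability at least $1-2dke^{-\lambda/4}$,
\begin{equation}\label{eq:haar}
\|Pe_i\|^2\le\lambda^2\theta^2/d\qquad\text{for all }i>k .
\end{equation}
If $d\le2k$, this follows from $\|Pe_i\|\le\theta$. Otherwise we use the standard bound $\Prob(|\ip eb|>t)\le2e^{-pt^2/2}$ for a unit vector $b$ and $e$ uniform on $\mathbb S^{p-1}$, with $p=d-k\ge d/2$. Each row of $A$ has a component of norm at most $\theta$ in $U^\perp$. So its squared inner product with $e_i$ exceeds $\lambda\theta^2/d$ with probability at most $2e^{-\lambda/4}$. A union bound and $k\le\lambda$ prove the claim.

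\smallskip\noindent\emph{The finite differences.}
Let $v_j=r_j\nabla f(z_j)/\gamma_j\in V$. By \eqref{eq:taylor} and \eqref{eq:haar},
\[
|\ip{w_j-v_j}{e_i}|\le\frac1{\gamma_j}\Big(\frac{2\epsilon_j}{s_{ij}}+\frac{s_{ij}}2\|Pe_i\|^2\Big)
\le\begin{cases}3\eta,&i\le k,\\ \eta\lambda^2\theta/\sqrt d,&i>k.\end{cases}
\]
For $i>k$ we used $\epsilon_j/s_{ij}=\eta\gamma_j\theta/\sqrt d$. So the components of $w_j-v_j$ in $U$ and $U^\perp$ have norms at most $\lambda^{-2}$ and $\lambda^{-2}\theta$. Since $\err(U)\le\theta$, this gives
\begin{equation}\label{eq:wj}
\|w_j-v_j\|\le2\lambda^{-2},\qquad\dist(w_j,V)\le2\lambda^{-2}\theta .
\end{equation}

\smallskip\noindent\emph{Part (i).}
If the test in step (3) is passed, each unit vector of $U'$ equals $\sum_ic_ip_i$ with $\|c\|_2\le8\sqrt k$, hence $\|c\|_1\le8k$. By \eqref{eq:wj}, its distance from $V$ is at most $16k\lambda^{-2}\theta\le\theta/2$.

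\smallskip\noindent\emph{Part (ii).}
Fix a unit vector $v\in V$. The variables $Y_j=r_j^2\ip{\nabla f(z_j)}v^2\in[0,1]$ are i.i.d.\ with mean at least $\beta$. Therefore
\[
\sum_{j\le1/\tau}\Prob(Y_j\ge j\tau)=\E\lfloor Y_1/\tau\rfloor\ge\lambda-1 .
\]
So with probability at least $1-e^{1-\lambda}$, some $j$ has $|\ip{v_j}v|\ge1$. Apply this to a $(\sqrt\tau/2)$-net of the unit sphere of $V$, and note that $\|v_j\|\le1/\sqrt\tau$. With probability at least $1-(5/\sqrt\tau)^ke^{1-\lambda}$, we obtain $\max_j|\ip{v_j}v|\ge1/2$ for all unit $v\in V$. Since $d\le n$ and $\tau\ge1/(\lambda n)$, this failure probability and that of \eqref{eq:haar} sum to at most $e^{-\lambda/5}$.

By \eqref{eq:wj}, we now have $\max_j|\ip{w_j}v|\ge1/3$ for all unit $v\in V$. In particular the $Pw_j$ span $V$, so there are $k$ pivots. By Lemma \ref{lem:pivot} and \eqref{eq:wj}, each $w_j$ is within $8k\lambda^{-2}\le1/12$ of a combination $\sum_ic_ip_i$ with $|c_i|\le2$. Hence $\sum_i|\ip{p_i}v|\ge1/8$, and so $\sum_i\ip{p_i}v^2\ge1/(64k)$, for all unit $v\in V$. As $\dim V=k$, the test is passed. \qed

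\subsection{Proof of Lemma \ref{lem:probe}}
We first record what the elimination in step (1) achieves. An arm with gap at most $11h^2$ is never discarded. In particular the arm $x^\circ$ of Lemma \ref{lem:net} always remains. Comparison with it shows that
\begin{equation}\label{eq:elim}
\text{every arm that survives level $\epsilon$ has gap at most }17h^2+4\epsilon .
\end{equation}

Let $(x,\ell)$ be steep and $z=(1-\ell)x$. By \eqref{eq:elim}, both $x$ and $z$ have gap at most $18h^2$, and $3h^2/4\le f(x)-f(z)\le18h^2$. We will repeatedly use $\ell\le\eta h$ and $\vartheta\sqrt\ell\le\eta h$. Write $\nabla f(x)=Gx+q$ with $q\perp x$. By \eqref{eq:taylor}, $|f(x)-f(z)-\ell G|\le\eta h^2$. Hence
\begin{equation}\label{eq:G}
h^2/2\le\ell G\le19h^2,\qquad D\ge h^2/2,\qquad|D-\ell G|\le3\eta h^2 .
\end{equation}

\smallskip\noindent\emph{Consequences of near optimality.}
Let $s=\|q\|/4$, and consider the unit vector $x'=\sqrt{1-s^2}\,x+q/4$. Since $G\le1$ and $\|x'-x\|^2\le2s^2$, inequality \eqref{eq:taylor} gives
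\[
18h^2\ge f(x')-f(x)\ge4s^2-s^2-s^2=\|q\|^2/8 .
\]
Next let $\delta=\dist(x,V)\le\vartheta$ and $x''=Px/\|Px\|$. We have $\ip{\nabla f(x)}{x''}=G/\sqrt{1-\delta^2}$ and $\|P(x''-x)\|\le\delta^2\le h$. Hence
\[
18h^2\ge f(x'')-f(x)\ge G\delta^2/2-h^2/2 .
\]
With \eqref{eq:G}, these two inequalities yield
\begin{equation}\label{eq:qd}
\|q\|\le12h,\qquad\delta^2\le74\,\ell .
\end{equation}

\smallskip\noindent\emph{The cost of the probe.}
Let $b=(I-P_U)\nabla f(x)$ and $b'=(I-P_U)\nabla f(z)$. Since $\nabla f(x)=GPx+Pq$ and $x\in U$, we have $\|b\|\le G\delta+\vartheta\|q\|$. Since $\nabla f(z)-\nabla f(x)$ lies in $V$ and has norm at most $\ell$, we have $\|b'-b\|\le\vartheta\ell$. By \eqref{eq:G} and \eqref{eq:qd},
\begin{equation}\label{eq:b}
\sqrt\ell\,\|b\|=O(h^2),\qquad\sqrt\ell\,\|b'-b\|\le\eta h^2 .
\end{equation}
Therefore $\gap(z+\sqrt\ell e_i)\le18h^2+\sqrt\ell\|b'\|+\ell\vartheta^2/2=O(h^2)$.

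\smallskip\noindent\emph{The accuracy of the probe.}
We have $|D_i-\sqrt\ell\ip{b'}{e_i}|\le\frac\ell2\|Pe_i\|^2+2\eta h^2/\sqrt d$. Moreover $\sum_i\|Pe_i\|^2=\|P(I-P_U)\|_F^2\le k\vartheta^2$. So the vector $E=\sum_iD_ie_i-\sqrt\ell\,b$ satisfies
\[
\|E\|\le k\ell\vartheta^2/2+2\eta h^2+\eta h^2\le4\eta h^2 .
\]
With \eqref{eq:G} and \eqref{eq:b}, this shows that $\|w-x/\sqrt\ell\|=O(1)$.

Finally, $\nabla f(x)=Gx+P_Uq+b$ lies in $V$, and
\[
w-\frac{\sqrt\ell}D\nabla f(x)=\Big(1-\frac{\ell G}D\Big)\frac x{\sqrt\ell}-\frac{\sqrt\ell}DP_Uq+\frac ED .
\]
Bounding the distance of each term on the right from $V$, we obtain
\[
\dist(w,V)\le6\eta\frac\delta{\sqrt\ell}+\frac{2\sqrt\ell}{h^2}\,\vartheta\|q\|+8\eta\le84\eta\le\lambda^{-3}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:refine}}
\emph{Regret.}
Step (1) has $O(\lambda(3/h)^k)$ arms, and all its levels satisfy $\epsilon>h^2/16$. By \eqref{eq:elim}, an arm measured at level $\epsilon$ has gap $O(\epsilon)$; at the first level this holds because all gaps are at most $2$. So each arm costs $\sum_\epsilon O(\lambda/\epsilon)=O(\lambda/h^2)$. The probes take $\tO(d^2/h^4)$ rounds, each of which costs $O(h^2)$ by Lemma \ref{lem:probe}. This gives the stated regret.

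\smallskip\noindent\emph{The error in all directions.}
The set $W$ contains $k$ independent vectors, so the output $U^+$ has dimension $k$. By Lemma \ref{lem:probe}, all elements of $W$ are within distance $1$ of $V$. Lemma \ref{lem:pivot}(ii) gives, for every probe $w$ and every $i\le k$,
\begin{equation}\label{eq:fit}
\dist(Pw,U^+)\le5k\lambda^{-3},\qquad\dist(Pu_i,U^+)\le5k\theta_0 .
\end{equation}
Since $\err(U_0)\le1/2$, every unit vector of $V$ equals $Pu$ for some $u\in U_0$ with $\|u\|\le2$. Hence $\err(U^+)\le10k^{3/2}\theta_0\le\vartheta$.

\smallskip\noindent\emph{The error in the direction $x^*$.}
If $G^*\le8h/\eta$, then
\[
G^*\dist(x^*,U^+)^2\le G^*\vartheta^2\le8\eta h^2\le h^2/\lambda^2,
\]
and we are done. Otherwise let $\ell$ be the power of two with $2h^2\le\ell G^*<4h^2$. Then $h^2\le\ell\le\eta h$.

Let $x^\circ$ be the unit vector of Lemma \ref{lem:net}. From $\|Px^\circ-x^*\|\le3h$ and \eqref{eq:taylor} we get $|\ip{\nabla f(x^\circ)}{x^\circ}-G^*|\le6h$. Hence
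\[
\big|f(x^\circ)-f((1-\ell)x^\circ)-\ell G^*\big|\le6h\ell+\ell^2/2\le7\eta h^2 .
\]
So $f(x^\circ)-f((1-\ell)x^\circ)$ lies in $[3h^2/2,5h^2]$. Both arms have gap at most $11h^2$ and therefore survive, and their last measurements differ by at least $h^2$. Thus $(x^\circ,\ell)$ is steep.

The vectors in step (2) all lie in $U$, so they lie in the span of their pivots. By Lemma \ref{lem:pivot}(i),
\[
x^\circ/\sqrt\ell=\sum_ic_i\,x_i/\sqrt{\ell_i},\qquad|c_i|\le2,
\]
where $(x_i,\ell_i)$ are the probed pairs. Let $w_i$ be the results of their probes, and put $y=\sqrt\ell\sum_ic_iPw_i\in V$. By Lemma \ref{lem:probe} and $h\le\sqrt\ell$,
\[
\|x^*-y\|\le3h+\|Px^\circ-y\|=O(k\sqrt\ell).
\]
By \eqref{eq:fit}, $\dist(y,U^+)\le10k^2\lambda^{-3}\sqrt\ell$. Since $x^*-y\in V$, it follows that
\[
\dist(x^*,U^+)\le10k^2\lambda^{-3}\sqrt\ell+\vartheta\cdot O(k\sqrt\ell)\le\frac{\sqrt\ell}{2\lambda}.
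\]
Therefore $G^*\dist(x^*,U^+)^2\le\ell G^*/(4\lambda^2)\le h^2/\lambda^2$. \qed

\subsection{Proof of Lemma \ref{lem:valid}}
Let $Y=Az/\rho$ with $z$ uniform on $\mathbb S^{d-1}$. The law of $Y$ does not depend on $A$. By the choice of $\kappa$, it suffices to show that
\[
M:=\E\big[\nabla\phi(Y)\nabla\phi(Y)^T\mathbf 1_{\mathcal A}\big]\succeq\tfrac14\kappa^2I_k,\qquad\mathcal A=\{\|Y\|<1/4\}.
\]
On $\mathcal A$ we have $\nabla\phi(Y)=(\psi'(Y_1),2Y_2,\dots,2Y_k)$. The law of $Y$ is invariant under sign changes of its coordinates, so $M$ is diagonal.

We have $\E Y_i^2=1/(\rho^2d)$, $\E Y_i^4\le3/(\rho^2d)^2$ and $\Prob(\mathcal A^c)\le16k/d$. For large $d$, it follows that $\Prob(\mathcal A)\ge1/2$ and, by Cauchy--Schwarz, that $\E[Y_i^2\mathbf 1_{\mathcal A}]\ge1/(2\rho^2d)$. So for $i\ge2$ we get $M_{ii}\ge2/(\rho^2d)\ge\kappa^2/4$, using $\alpha\le c/d$.

If $\psi$ is linear, then $M_{11}\ge\kappa^2/2$. In the other case, the values of $M_{11}$ for $\varphi=0$ and $\varphi=\pi/2$ sum to $\kappa^2\Prob(\mathcal A)$, so one of them is at least $\kappa^2/4$. \qed

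\subsection{Proof of Lemma \ref{lem:hide}}
Couple the games on $F_\xi$ and $F^0_\xi$ by using the same noise and the same internal randomness. The arms played agree up to and including the first one in $\cC_\xi$. So the event in the lemma is the same in both games, and we may assume that the rewards come from $F^0_\xi$.

\smallskip\noindent\emph{A fixed arm rarely lies in the cap.}
Suppose that $\|\xi\|\le2$ and $x\in\cC_\xi$. Then $\|x-x^\xi\|\le\sqrt{2\epsilon}$. For either choice of target we have $\ip{x^\xi}{e_1}\ge1/\sqrt{10}$ and $\Pi x^\xi=\theta\ip{x^\xi}{e_1}\xi$. Hence
\[
\ip x{e_1}\ge0.3,\qquad\|\Pi x-\theta\ip x{e_1}\xi\|\le3\sqrt{2\epsilon}.
\]
So $\xi$ lies in a ball of radius $0.15$ determined by $x$. The density of $\xi$ is at most $(m/2\pi)^{m/2}$, and the unit ball of $\R^m$ has volume at most $(2\pi e/m)^{m/2}$. Therefore, for every fixed $x$,
\begin{equation}\label{eq:cap}
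\Prob(\|\xi\|\le2,\ x\in\cC_\xi)\le(0.15\sqrt e)^m\le e^{-m}.
\end{equation}

\smallskip\noindent\emph{Little information is collected.}
Let $Z$ consist of the internal randomness and the rewards of the rounds $t<N$. It determines $N$ and $x_1,\dots,x_N$.

Given the history before round $t$, the variance of $F^0_\xi(x_t)$ is at most $v(x_t)$. This is clear in case (i). In case (ii) the observations are linear in $\xi$, so the posterior law of $\xi$ is Gaussian with covariance at most $I_m/m$. By the Gaussian channel bound, the reward of round $t$ has conditional mutual information at most $v(x_t)/(2s^2)$ with $\xi$. The event $\{t<N\}$ is decided before that reward is seen. So the chain rule gives
\[
I(\xi;Z)\le\frac1{2s^2}\,\E\sum_{t<N}v(x_t)\le\frac m{16}.
\]

\smallskip\noindent\emph{Conclusion.}
Let $H$ be the event that $\|\xi\|\le2$ and $x_t\in\cC_\xi$ for some $t\le N$. Under the product of the laws of $\xi$ and $Z$, this event has probability at most $ne^{-m}\le e^{-m/2}$ by \eqref{eq:cap}. Data processing for the Kullback--Leibler divergence gives
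\[
\Prob(H)\cdot\frac m2\le I(\xi;Z)+\log2\le\frac m8,
\]
where we used $m\ge12$. So $\Prob(H)\le1/4$. Markov's inequality gives $\Prob(\|\xi\|>2)\le1/4$, and the lemma follows. \qed

\end{document}
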